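# How High Could Any Brain Score? How Forward and Between-Animal Predictivity Limit Reverse Predictivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Models and brains are compared with three scores. The forward score says how well a model predicts recorded sites, the between-animal score how well another recording predicts them, and the reverse score how well the sites predict the units of the model. We ask which reverse scores are possible in any brain once the other two scores are known. For independently sampled sites, we bound the expected reverse score of every unit by its squared correlations with single sites, each divided by one minus the between-animal score of the site. In matrix form, the self-consistent equation behind the Marchenko–Pastur law holds as an inequality for every bounded distribution. It follows that a score $p$ on one component costs $p+\frac{1-q}{q}\frac{p}{1-p}$ sites of reliability $q$, and that no brain recorded at $n$ sites spends more than $n+2$. Every list of scores within this budget is produced by some brain, up to a relative error $O(1/n)$ that does not depend on the dimension. In the same sense, and apart from one component, three inequalities describe all possible combinations of the three scores.

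## 1 Introduction

A forward score is read against a ceiling, because no model can predict more of a site than its reliable part. Muzellec and Kar (2026) introduced the reverse score and found it far below the forward score in the inferior temporal cortex of monkeys. Their standard of comparison was a second monkey, since the two animals predicted each other about equally well.

Zhang, Zeng and Sheng (2026) showed that a low reverse score cannot establish that the brain lacks a unit. They gave an asymptotic formula for Gaussian populations, and they proposed to read each score against a simulated brain that holds the model with the model's own variances. These reference values are not ceilings, and some of their constructed brains score above both of them. Their upper bound for general populations grows weaker as the sites become more reliable.

We ask how high a reverse score could be if the brain were free to be anything, and whether the forward and between-animal scores restrict it. The difficulty is that sites cooperate. Two sites that barely correlate with a unit can reveal it through their difference, and a population with clusters or rare cell types can contain many such groups.

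Our first result is that, under independent sampling, the between-animal score accounts for all the help that sites can give each other (Theorem 3.3). Suppose no site has a between-animal score above $b$. Then every population, Gaussian or not, scores between the values that the Gaussian formula gives at resolution limits of $1/n$ and about $(1-b)/n$.

The second result is a budget that describes the reverse scores of all brains with a given bound on reliability (Theorem 3.6). It gives an attainable ceiling for the mean score of a layer. It also shows that $(1+q)n$ random sites from a suitable population do the work of $n$ chosen ones, and that the factor $1+q$ is sharp.

The third result describes which forward, between-animal and reverse scores can occur together (Theorem 3.9). In particular, a model that predicts the sites as well as a second animal does, and has somewhat more components than there are sites, must score lower on those components in reverse, on average. Section 4 works through three examples.

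## 2 Related Work

**Ceilings.** Maier et al. (2026) analyse estimators of the forward ceiling. For the reverse direction, Proposition 3.6(a) of Zhang et al. (2026) gives an upper bound with resolution limit $\sigma^2/n$, where $\sigma^2$ is the noise variance of a site. We use their setting throughout. Our bound replaces $\sigma^2$ by all the variance of a site that the other sites fail to predict. That this variance is at least the noise variance goes back to Guttman (1940).

**Learning curves.** With sites as training examples, one minus the reverse score is a posterior variance in Gaussian process regression. Sollich and Halees (2002) survey the bounds. The bound of Opper and Vivarelli (1999) is a trace form of the bound of Zhang et al., and the bound of Plaskota (1990) holds for every fixed design. Our budget uses the independence of the sites to improve on both, up to the shift from $n$ to $n+2$. Mourtada (2022) showed that Gaussian designs are nearly the most favourable for least squares, which is analogous to the flat case of Corollary 3.7. Sonnleitner and Ullrich (2023) survey comparisons of random and optimal measurements.

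**Self-consistent equations.** Weights like ours appear as approximations in Malzahn and Opper (2002). Approximate equalities of this kind are proved under concentration assumptions (Cheng and Montanari, 2024; Fan et al., 2026), or when the sample is large compared with the effective dimension (Niu et al., 2025). As far as we know, the one-sided inequality without such assumptions is new.

**Tools.** The lower bound in Theorem 3.3 is not new. It is an operator form of the bound of Ferrari-Trecate, Williams and Opper (1999). Our leave-one-out steps are standard (Mourtada and Rosasco, 2022). The additional step is to leave out two sites and apply the product theorem of Schur (1911) to their partial correlation.

## 3 What a Brain Can Score

### 3.1 Setting

Signals and units lie in the space $L_0^2$ of centred functions of the stimulus with finite variance, which we take to be separable and of infinite dimension. Units have norm one. A site returns $y=r+\varepsilon$, where $r$ is its signal and $\varepsilon$ is centred noise of variance $\sigma^2$, independent of the stimulus and of the other sites.

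Rescaling a site changes no score, so we set $\|r\|^2+\sigma^2=1$. The reliability of the site is then $q=\|r\|^2$. A population is any distribution of $r$ on the unit ball, and $T=\mathbb E[r\otimes r]$ is its covariance operator.

**Definition 3.1 (Reverse score).** A recording consists of $n$ sites drawn independently from the population. Let $K$ be the correlation matrix of their responses, let $Zw=\sum_j w_jr_j$, and let $M_n=ZK^{-1}Z^*$. The reverse score $R_n(f)=\langle f,M_nf\rangle$ is the share of the variance of a unit $f$ that the best linear readout explains. We write $P_n=\mathbb E M_n$.

**Definition 3.2 (Forward and between-animal scores).** Let $r_0$ be a further independent site, for example from a second animal with the same population. Let $\mathcal U$ be the span of the units of a layer. The shares of the response variance of this site that the layer and the recording explain are

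$$F=\|\Pi_{\mathcal U}r_0\|^2,\qquad B=\langle r_0,M_nr_0\rangle .$$

Neither score is divided by the reliability, so both are at most $q$. Our bounds use the weighted covariance

$$W=\mathbb E\Big[\frac{r_0\otimes r_0}{1-B}\Big].$$

Except in Proposition 3.5, all reliabilities are at most some $q_*\in(0,1)$, and we put

$$n_*=n+\frac1{1-q_*}.$$

Every $O(1/n)$ is uniform in all other parameters. Its constant, and the value of $n$ from which it applies, depend only on $q_*$.

A *sign population* has signals $r=\sum_i\pm\sqrt{\lambda_i}\,\varphi_i$, with finitely many orthonormal $\varphi_i$ and independent fair signs. All its sites have the same reliability.

### 3.2 The Second Animal Bounds Every Unit

**Theorem 3.3 (Odds inequality).** For every population and every $n\ge1$,

$$nT\;\preceq\;P_n(I-P_n)^{-1}\;\preceq\;n_*W. \tag{1}$$

Consequently every unit $f$ satisfies

$$\langle f,nT(I+nT)^{-1}f\rangle\;\le\;\mathbb E R_n(f)\;\le\;\langle f,n_*W(I+n_*W)^{-1}f\rangle \tag{2}$$

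and

$$\frac{\mathbb E R_n(f)}{1-\mathbb E R_n(f)}\;\le\;n_*\,\mathbb E\,\frac{\operatorname{corr}(f,y_0)^2}{1-B}. \tag{3}$$

Every sign population attains the upper bound in (2), for all units, up to a factor $1+O(1/n)$.

The right side of (3) involves no regression of the unit on several sites. Cooperation between sites enters only through how well they predict one another.

The theorem can be stated without reference to brains. Let $x_0,\dots,x_n$ be independent copies of any random vector with $\|x\|^2\le\Lambda$, and let $G=(I+\sum_{j=1}^n x_jx_j^\top)^{-1}$. With $x=r/\sigma$, the upper bound in (1) reads

$$(\mathbb E G)^{-1}\;\preceq\;I+(n+1+\Lambda)\,\mathbb E\,\frac{x_0x_0^\top}{1+x_0^\top Gx_0}.$$

With $n$ in place of $n+1+\Lambda$ and approximate equality, this is the equation from which the Marchenko–Pastur law is usually derived. That derivation uses the concentration of $x_0^\top Gx_0$. The inequality does not need it.

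**Corollary 3.4 (A resolution limit for every population).** Let $T$ have eigenvalues $\lambda_i$ and eigenfunctions $\varphi_i$. Suppose that $\mathbb E[(1-B)^{-1}\mid r_0]\le(1-b)^{-1}$ almost surely. Then

$$\sum_i\langle f,\varphi_i\rangle^2\frac{\lambda_i}{\lambda_i+1/n}\;\le\;\mathbb E R_n(f)\;\le\;\sum_i\langle f,\varphi_i\rangle^2\frac{\lambda_i}{\lambda_i+(1-b)/n_*}.$$

The two sides differ by at most $(\sqrt\theta-1)/(\sqrt\theta+1)$, where $\theta=n_*/(n(1-b))$.

The choice $b=q_*$ is always allowed. For equally reliable sites it returns the bound of Zhang et al. (2026), with $n_*$ for $n$. Their bound thus corresponds to a brain whose sites predict each other up to the noise ceiling.

A version of the theorem holds without any noise, where their bound only says that the score is at most the share of the unit that the brain expresses.

**Proposition 3.5 (Arbitrary reliabilities).** Allow all reliabilities in $[0,1]$, use the pseudoinverse in Definition 3.1, and assume only that $\mathbb E(1-B)^{-1}<\infty$. Let $D=(n+1)W$. For $1\le m\le n$,

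$$\mathbb E R_m(f)\le\Big(1+\frac1{n-m+1}\Big)\langle f,D(I+D)^{-1}f\rangle .$$

Applied to the normalised signals, this bounds the noise-free reverse score through the noise-free between-animal score.

### 3.3 What a Score Costs

Define the cost of a score $p\in[0,1)$ by

$$c(p)=p+\nu\,\frac{p}{1-p},\qquad \nu=\frac{1-q_*}{q_*}.$$

**Theorem 3.6 (Budget).** Let $\psi_1,\dots,\psi_d$ be orthonormal.

(i) In every population, the scores $p_i=\mathbb E R_n(\psi_i)$ satisfy

$$\sum_i c(p_i)\le n+2. \tag{4}$$

(ii) For all $p_i\in[0,1)$ that satisfy (4), there is a population with reliabilities at most $q_*$ for which

$$P_n=\sum_i\big(1+O(1/n)\big)\,p_i\,\psi_i\otimes\psi_i .$$

Its signals span exactly the $\psi_i$ with $p_i>0$.

The first term of the cost pays for separating a component from the others, and the second pays for averaging out noise. Each of the two sums is at most $n$ for any $n$ sites. The theorem says that independently sampled sites must pay both from one budget.

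Now let the $\psi_i$ be the principal components of a layer, and let $\mu_1\ge\dots\ge\mu_d$ be their shares of its variance. The expected mean reverse score of the units is $\sum_i\mu_ip_i$.

**Corollary 3.7 (A ceiling for a layer).** Let $C_n$ be the maximum of $\sum_i\mu_ip_i$ subject to (4). No population gives the layer an expected mean score above $C_n$, and some population gives $(1-O(1/n))\,C_n$. The maximum is at

$$p_i=1-\sqrt{\frac{\nu\zeta}{\mu_i-\zeta}}\quad\text{if }\mu_i>\zeta/q_*,\qquad p_i=0\quad\text{otherwise},$$

where $\zeta>0$ makes (4) an equality.

The population that Theorem 3.6 provides for this maximum lacks every component below the cutoff. Reaching the ceiling is therefore compatible with lacking a part of the model.

**Corollary 3.8 (The price of random sites).** Fix any $n$ sites with reliabilities at most $q_*$. There is a population from which $\lceil(1+q_*)n\rceil$ random sites give every unit the same score in expectation, up to a factor $1+O(1/n)$. If the fixed sites have orthogonal signals and reliability $q_*$, no population reaches their scores with fewer than $(1+q_*)n-2$ sites.

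The last statement also shows that no argument valid for every fixed set of sites can prove (4).

### 3.4 Which Scores Can Occur Together

Sites may differ in their reliabilities and scores. For $X=q$, $F$ or $B$ we use the weighted mean

$$\bar X=\frac{\mathbb E[X/(1-B)]}{\mathbb E[1/(1-B)]},$$

so that $\mathbb E[1/(1-B)]=1/(1-\bar B)$.

**Theorem 3.9 (The three scores).** Let $\psi_1,\dots,\psi_d$ be the principal components of a layer.

(i) In every population, the scores $p_i=\mathbb E R_n(\psi_i)$ satisfy

$$n\,\frac{\bar F-\bar B}{1-\bar B}\;\le\;\sum_ip_i\;\le\;(n+1)\,\frac{\bar q-\bar B}{1-\bar B},\qquad\sum_i\frac{p_i}{1-p_i}\;\le\;n_*\,\frac{\bar F}{1-\bar B}. \tag{5}$$

(ii) Let numbers $\bar q\in[0,q_*]$, $\bar F,\bar B\in[0,\bar q]$ and $p_i\in[0,1)$ satisfy (5). Then there is a population in which every site has reliability $\bar q$ and forward score $\bar F$, whose weighted between-animal score is $\bar B+O(1/n)$, and in which

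$$\mathbb E R_n(\psi_i)=\big(1+O(1/n)\big)p_i\ \text{ for }i<d,\qquad \mathbb E R_n(\psi_d)\ge\big(1-O(1/n)\big)p_d .$$

If all $p_i$ are positive, this population holds the entire layer.

The last component absorbs the signal that the other scores do not need, and it carries at most $1/d$ of the variance of the layer. The minimum and maximum of $\sum_i\mu_ip_i$ over the convex set (5) therefore bound the mean reverse score of every brain. The populations of part (ii) reach every value between them to within $1/d+O(1/n)$.

**Corollary 3.10 (A forced gap).** In every population,

$$\frac1d\sum_ip_i\le\frac{n_*\bar F}{n_*\bar F+d(1-\bar B)} .$$

If $\bar F>0$, $\bar F\ge\bar B$ and $d>n_*$, the mean reverse score of the components is below $\bar F$.

## 4 Three Examples

We take reliability $6/7$ for all sites, the value implied by the split-half correlation of 0.75 in the simulations of Zhang et al. (2026). Then $n_*=n+7$.

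**How much the distribution matters.** Let $n=169$ and $b=0.4$. Corollary 3.4 confines the expected score of every unit to an interval of length below 0.14, whatever the higher moments of the population. With the earlier upper bound the ratio $\theta$ is 7, and the interval can have length 0.45.

**Reducing the model.** One control of Muzellec and Kar (2026) reduces a model to 288 principal components and still finds the reverse score below the forward score. Take $n=169$, $d=288$, $\bar F=0.43$ and $\bar B=0.34$. These are roughly the published normalised scores multiplied by the reliability, and they serve only as an illustration.

The bound of Zhang et al. allows a mean reverse score of 0.64, and the upper bound on $\sum_ip_i$ in (5) allows 0.46. Neither excludes a reverse score as high as the forward score. The other two inequalities in (5) place the mean between 0.08 and 0.29. At these values, every brain shows the gap.

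**The Gaussian formula is not a ceiling.** Let $e$ and $f$ be orthonormal and let $\lambda=4/(7n)$. Half of the population has signals $\pm\sqrt{6/7-\lambda}\,e\pm\sqrt\lambda\,f$. The other half is a sign population with equal variances on $n^2$ further directions. The variance on $f$ is $2/(7n)$, and the resolution limit of Zhang et al. is asymptotic to $4/(7n)$. Their Gaussian formula therefore gives $1/3$ in the limit.

The true score tends to $2/3$. To see this, let $S=7\sum_jr_j\otimes r_j$. In probability, $S_{ff}\to2$, $S_{ee}\to\infty$ and $S_{ef}$ stays bounded, and

$$1-R_n(f)=\Big(1+S_{ff}-\frac{S_{ef}^2}{1+S_{ee}}\Big)^{-1}\to\frac13 .$$

The sites that carry $f$ have $B\to6/7$, so the right side of (3) tends to 2 and the bound is attained.

## 5 Discussion

**What to report.** The ceiling $C_n$ needs only the spectrum of the layer, the number of sites and a bound on their reliability. The interval from Theorem 3.9 adds the other two scores. Either can accompany the reference values of Zhang et al. (2026), and neither requires a simulated brain. A held-out site of the same recording can stand in for the second animal.

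**Scope.** The results concern linear readouts, unlimited stimuli and expectations over independently drawn sites. Fitting on finitely many stimuli lowers the reverse score, so the ceilings remain valid. It also lowers the measured values of $F$ and $B$, and inserting those without correction can understate a ceiling. We have not analysed recordings.

**Slack.** The bounds are sharp over all populations, but they can be loose for a given one. If sites are drawn uniformly from $n\ge2$ orthogonal types, the score of a type is at most $1-(1-1/n)^n$, while the bound (2) tends to one as the noise vanishes.

## 6 Conclusion

The forward, between-animal and reverse scores constrain each other in every brain whose sites are sampled independently. One operator inequality gives a bound for each unit and underlies an attainable ceiling for each layer and a description of the possible combinations of scores. For a sufficiently wide model, a gap between the two directions follows from the other two scores and the number of sites.

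## References

- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Annals of Statistics* 52.
- Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
- Ferrari-Trecate, G., Williams, C. K. I. and Opper, M. (1999). Finite-dimensional approximation of Gaussian processes. *NIPS* 11.
- Guttman, L. (1940). Multiple rectilinear prediction and the resolution into components. *Psychometrika* 5.
- Maier, A., Gruaz, L., Schrimpf, M. and Brea, J. (2026). Accuracy of noise ceiling estimators for brain scores. arXiv:2611.32792.
- Malzahn, D. and Opper, M. (2002). A variational approach to learning curves. *NIPS* 14.
- Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50.
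- Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
- Muzellec, S. and Kar, K. (2026). The study that introduced reverse predictivity, cited as reported by Zhang et al. (2026).
- Niu, C., Liao, Z., Ling, Z. and Mahoney, M. W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.
- Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. *NIPS* 11.
- Plaskota, L. (1990). On average case complexity of linear problems with noisy information. *Journal of Complexity* 6.
- Schur, I. (1911). Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *Journal für die reine und angewandte Mathematik* 140.
- Sollich, P. and Halees, A. (2002). Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation* 14.
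- Sonnleitner, M. and Ullrich, M. (2023). On the power of iid information for linear approximation. arXiv:2310.12740.
- Zhang, X., Zeng, H. and Sheng, V. S. (2026). Absent from the brain or absent from the recording? How neural sampling and noise shape reverse predictivity. arXiv preprint.

## Appendix A. Proofs

### A.1 Setting

We represent the response of site $j$ by the unit vector $y_j=(r_j,\sigma_je_j)$ in $L_0^2\oplus\ell^2$, where the $e_j$ are orthonormal. For a recording of $m$ sites, $K$ is the Gram matrix of $y_1,\dots,y_m$, and $M_m$ is the compression to $L_0^2$ of the projection onto their span. We write $B_m$ and $W_m$ for $B$ and $W$ at $m$ sites, and set $M_0=0$. Nested recordings satisfy $0\preceq M_m\preceq M_{m+1}\preceq I$, so $P_m$, $B_m$ and $W_m$ increase with $m$.

If $\mathbb E(1-B_n)^{-1}<\infty$, then $B_n<1$ almost surely. By exchangeability, any $n+1$ responses are then almost surely linearly independent. The condition holds for every $n$ when reliabilities are at most $q_*$.

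Let $H=K^{-1}$, and let $\tilde y_j$ be the residual of $y_j$ after projection onto the other responses. We use three facts from least squares.

First, $H_{jj}=\|\tilde y_j\|^{-2}\ge1$. At $m$ sites, the pair $(r_j,H_{jj})$ therefore has the law of $(r_0,(1-B_{m-1})^{-1})$. Since $Z^*Z=K-\operatorname{diag}(\sigma_j^2)$,

$$\operatorname{tr}M_m=m-\sum_j\sigma_j^2H_{jj},\qquad\operatorname{tr}P_m=m-m\,\mathbb E\frac{1-q}{1-B_{m-1}}=m\,\mathbb E\frac{q-B_{m-1}}{1-B_{m-1}}. \tag{6}$$

Second, the best readout of $v\in L_0^2$ is $w=HZ^*v$, with $w_j=\langle v,\tilde y_j\rangle/\|\tilde y_j\|^2$. Deleting site $j$ lowers $\langle v,M_mv\rangle$ by $w_j^2/H_{jj}$.

Third, if all noise variances are positive,

$$M_m=S(I+S)^{-1},\qquad S=\sum_j\sigma_j^{-2}\,r_j\otimes r_j. \tag{7}$$

When reliabilities are at most $q_*$, we have $\operatorname{tr}S\le m/\nu$, so $I-P_m$ has a bounded inverse.

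### A.2 Leaving Out Two Sites

**Lemma A.1.** Let $n\ge1$ and $\mathbb E(1-B_n)^{-1}<\infty$. For all $u,v\in L_0^2$,

$$\langle v,P_{n-1}v\rangle+2\langle v,P_nu\rangle+\frac n{n+1}\langle u,P_{n+1}u\rangle\le\|v\|^2+n\langle u,W_nu\rangle. \tag{8}$$

*Proof.* Call the first $n-1$ sites the background, and let $G=I-M_{n-1}$. Take two further sites with signals $r$ and $r'$, and project their responses off the span of the background responses. The first residual has squared norm

$$V(r)=1-\|r\|^2+\langle r,Gr\rangle .$$

Its inner product with $v$ is $\langle r,Gv\rangle$, and its inner product with the second residual is $\langle r,Gr'\rangle$. Define

$$z=\frac{G^{1/2}r}{\sqrt{V(r)}},\qquad \xi=\frac{\langle u,r\rangle}{\sqrt{V(r)}},$$

and define $z'$ and $\xi'$ in the same way from $r'$. Then $\|z\|\le1$, and $\gamma=\langle z,z'\rangle$ is the partial correlation of the two sites. Linear independence gives $|\gamma|<1$ almost surely. Given the background, $(z,\xi)$ and $(z',\xi')$ are independent and identically distributed.

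*The recording of $n+1$ sites.* The block of $H$ that belongs to the last two sites is the inverse of the Gram matrix of their residuals. Hence

$$H_{nn}=\frac1{V(r)(1-\gamma^2)},\qquad H_{n,n+1}=-\frac{\gamma}{\sqrt{V(r)V(r')}\,(1-\gamma^2)} .$$

In particular $\mathbb E[\xi^2/(1-\gamma^2)]=\langle u,W_nu\rangle<\infty$. Since $2|\xi\xi'|\le\xi^2+\xi'^2$, the variable $|\xi\xi'|/(1-\gamma^2)$ is integrable. Expand

$$\langle u,M_{n+1}u\rangle=\sum_{j,l}\langle u,r_j\rangle H_{jl}\langle u,r_l\rangle$$

and use exchangeability. This gives

$$\langle u,P_{n+1}u\rangle=(n+1)\langle u,W_nu\rangle-n(n+1)\,\mathbb E\frac{\gamma\,\xi\xi'}{1-\gamma^2}. \tag{9}$$

Now $\gamma/(1-\gamma^2)=\gamma+\gamma^3+\gamma^5+\cdots$, and dominated convergence allows us to take expectations term by term. Write $\mathbb E_r$ for expectation given the background. For every $k\ge1$,

$$\mathbb E_r[\gamma^k\xi\xi']=\big\|\mathbb E_r[\xi z^{\otimes k}]\big\|^2\ge0 .$$

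Keep only the term $k=1$ and put $h=\mathbb E_r[\xi z]$. Then (9) gives

$$n^2\,\mathbb E\|h\|^2\le n\langle u,W_nu\rangle-\frac n{n+1}\langle u,P_{n+1}u\rangle. \tag{10}$$

*The recording of $n$ sites.* Let $w$ be the best readout of $v$ from the background and the site $r$. Then $\langle u,M_nv\rangle=\sum_j\langle u,r_j\rangle w_j$ and $w_n=\langle r,Gv\rangle/V(r)$. By exchangeability,

$$2\langle u,P_nv\rangle=2\,\mathbb E\langle nh,G^{1/2}v\rangle\le n^2\,\mathbb E\|h\|^2+\mathbb E\langle v,Gv\rangle .$$

The last term is $\|v\|^2-\langle v,P_{n-1}v\rangle$. Inserting (10) proves (8). ∎

Taking $v=0$ at index $m$ gives

$$P_{m+1}\preceq(m+1)W_m. \tag{11}$$

This also holds for $m=0$, where both sides equal $T$.

**Lemma A.2.** Let $\eta=1/(n(1-q_*))$. Then $I-P_{n-1}\preceq(1+\eta)(I-P_n)$.

*Proof.* Let $w$ be the best readout of $v$ from $n$ sites. Deleting site $j$ costs $w_j^2/H_{jj}\le w_j^2$, so

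$$n\langle v,(P_n-P_{n-1})v\rangle\le\mathbb E\|w\|^2 .$$

Also

$$(1-q_*)\|w\|^2\le\sum_j\sigma_j^2w_j^2=w^\top Kw-\|Zw\|^2=\langle v,(M_n-M_n^2)v\rangle\le\langle v,(I-M_n)v\rangle .$$

Therefore $P_n-P_{n-1}\preceq\eta(I-P_n)$. ∎

### A.3 Sign Populations

**Lemma A.3.** Let $\delta=1-q_*$. Consider a sign population with variances $\lambda_i$ and noise variance $\sigma^2=1-\sum_i\lambda_i\ge\delta$. Put

$$g_i(t)=\frac{\lambda_it}{1+\lambda_it},\qquad N(t)=\sum_ig_i(t)+\sigma^2t .$$

If $t>0$ and $|N(t)-n|\le3/\delta$, then

$$P_n=\sum_i\big(1+O(1/n)\big)g_i(t)\,\varphi_i\otimes\varphi_i,\qquad\mathbb E\Big[\frac1{1-B}\,\Big|\,r_0\Big]=\big(1+O(1/n)\big)\frac tn .$$

*Proof.* Changing the sign of any $\varphi_i$ preserves the population, and these changes act transitively on its signals. So $P_n$ is diagonal and the conditional expectation does not depend on $r_0$.

Let $s_i\in\{\pm1\}^n$ collect the signs of component $i$, so that $K=\sigma^2I+\sum_i\lambda_is_is_i^\top$. Put

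$$K_i=K-\lambda_is_is_i^\top,\qquad X_i=s_i^\top K_i^{-1}s_i,\qquad\tau=\mathbb E\operatorname{tr}K^{-1}.$$

We have $K_i\succeq\delta I$, and $\tau\ge n$ because $H_{jj}\ge1$. The Sherman–Morrison formula gives $R_n(\varphi_i)=g_i(X_i)$ and

$$0\le\operatorname{tr}K_i^{-1}-\operatorname{tr}K^{-1}=\frac{\lambda_is_i^\top K_i^{-2}s_i}{1+\lambda_iX_i}\le\frac1\delta .$$

As $s_i$ is independent of $K_i$, it follows that $\tau\le\mathbb EX_i\le\tau+1/\delta$.

Given $K_i$, the variable $X_i$ has mean $\operatorname{tr}K_i^{-1}$ and variance at most $2\operatorname{tr}K_i^{-2}\le2n/\delta^2$. By Cauchy interlacing, deleting the row and column of one site lowers $\operatorname{tr}K_i^{-1}$ by an amount in $[0,1/\delta]$.

The Efron–Stein inequality states that a square-integrable function $Y$ of independent variables satisfies $\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y_j)^2$ whenever $Y_j$ does not depend on the $j$-th variable (Boucheron et al., 2013, Theorem 3.1). Applied to the sites, it gives $\operatorname{Var}(\operatorname{tr}K_i^{-1})\le n/\delta^2$. With $\epsilon=1/(n\delta^2)$ we obtain

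$$\operatorname{Var}X_i\le3n/\delta^2\le3\epsilon\,(\mathbb EX_i)^2 .$$

Let $a_i=\mathbb E g_i(X_i)$. Jensen's inequality gives $a_i\le g_i(\tau+1/\delta)\le(1+\epsilon)g_i(\tau)$. The Cauchy–Schwarz inequality gives

$$a_i\ge\frac{\lambda_i(\mathbb EX_i)^2}{\mathbb EX_i+\lambda_i\mathbb EX_i^2}\ge\frac{g_i(\tau)}{1+3\epsilon}.$$

Thus $|g_i(\tau)-a_i|\le3\epsilon a_i$. By (6), $\sum_ia_i+\sigma^2\tau=n$, so $|N(\tau)-n|\le3\epsilon n=3/\delta^2$. Since $N'\ge\delta$, we get $|\tau-t|\le6/\delta^3$, and hence $t/\tau=1+O(1/n)$. For $\lambda_i>0$, the ratio $g_i(t)/g_i(\tau)$ lies between $1$ and $t/\tau$. This proves the first claim.

For the second, $(n+1)\,\mathbb E(1-B)^{-1}$ is the expected trace of $K^{-1}$ at $n+1$ sites. By interlacing it lies in $[\tau,\tau+1/\delta]$. ∎

### A.4 Proof of Theorem 3.3 and Corollary 3.4

**Upper bound.** Write $P=P_n$ and take $\eta$ from Lemma A.2. Since $\eta\ge1/n$, we have $n/(n+1)\ge1/(1+\eta)$. Lemmas A.1 and A.2, together with $P_{n+1}\succeq P$, give

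$$n\langle u,Wu\rangle\ge\frac{\langle u,Pu\rangle}{1+\eta}+2\langle v,Pu\rangle-(1+\eta)\langle v,(I-P)v\rangle .$$

Choose $v=(1+\eta)^{-1}(I-P)^{-1}Pu$. Then

$$n(1+\eta)\,W\succeq P+P^2(I-P)^{-1}=P(I-P)^{-1},$$

and $n(1+\eta)=n_*$.

**Lower bound.** Every readout $w$ satisfies $\langle f,M_nf\rangle\ge2\langle f,Zw\rangle-w^\top Kw$. Take $w_j=\langle u,r_j\rangle$. Since $K_{jj}=1$ and the sites are independent,

$$\langle f,Pf\rangle\ge2n\langle f,Tu\rangle-n\langle u,Tu\rangle-n(n-1)\|Tu\|^2 .$$

Replace $n(n-1)$ by $n^2$ and choose $u=(I+nT)^{-1}f$. This gives $I-P\preceq(I+nT)^{-1}$.

Inversion reverses the order of positive definite operators, and $P(I-P)^{-1}=(I-P)^{-1}-I$. This yields the lower bound in (1) and shows that (1) is equivalent to (2). Inequality (3) follows from (1) and Jensen's inequality for $p/(1-p)$, applied to the spectral measure of $f$ under $P$.

**Attainment.** For a sign population, solve $N(t)=n$. Lemma A.3 gives $n_*W=(1+O(1/n))\,tT$. The operators $P_n$ and $n_*W(I+n_*W)^{-1}$ are then both diagonal with entries $(1+O(1/n))g_i(t)$.

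**Corollary 3.4.** The assumption gives $W\preceq T/(1-b)$. Insert this in (1) and invert as above. The maximum of $\theta x/(1+\theta x)-x/(1+x)$ over $x\ge0$ is attained at $x=\theta^{-1/2}$ and equals $(\sqrt\theta-1)/(\sqrt\theta+1)$. ∎

### A.5 Proof of Proposition 3.5

Let $u=(I+D)^{-1}f$ and $v=Du$, so that $f=u+v$. For $m\le k\le n$, apply (8) at index $k$ and add the inequality $\langle u,P_{k+1}u\rangle/(k+1)\le\langle u,W_ku\rangle$ from (11). Since $P_{k+1}\succeq P_k$ and $(k+1)W_k\preceq D$,

$$\langle f,P_kf\rangle\le\|v\|^2+\langle u,Du\rangle+\langle v,(P_k-P_{k-1})v\rangle .$$

The left side is at least $\mathbb ER_m(f)$. Over $k=m,\dots,n$, the last terms add up to at most $\|v\|^2$. Averaging over $k$ proves the claim, because $\|v\|^2+\langle u,Du\rangle=\langle f,D(I+D)^{-1}f\rangle$. ∎

### A.6 Proof of Theorem 3.6 and Its Corollaries

**Part (i).** Let $o_i=p_i/(1-p_i)$. Apply (8) at index $n+1$ with $u=\psi_i$ and $v=o_i\psi_i$. The expected scores of $\psi_i$ at $n+1$ and $n+2$ sites are at least $p_i$, so

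$$\frac{p_i^2}{1-p_i}+\frac{n+1}{n+2}\,p_i\le(n+1)\langle\psi_i,W_{n+1}\psi_i\rangle .$$

The left side is at least $\frac{n+1}{n+2}o_i$. Hence $o_i\le(n+2)\langle\psi_i,W_{n+1}\psi_i\rangle$. Every site has $\nu q\le1-q$. Summing over $i$ and using (6),

$$\nu\sum_io_i\le(n+2)\,\mathbb E\frac{1-q}{1-B_{n+1}}=n+2-\operatorname{tr}P_{n+2}\le n+2-\sum_ip_i .$$

**Part (ii).** If all $p_i$ vanish, take zero signals. Otherwise (4) and continuity give $q\in(0,q_*]$ with

$$\sum_ip_i+\frac{1-q}{q}\sum_io_i=n+2 .$$

Let $t=\sum_io_i/q$, and take the sign population on the $\psi_i$ with $\lambda_i=o_i/t$. Its reliability is $q$, and it has $g_i(t)=p_i$ and $N(t)=n+2$. Lemma A.3 applies.

**Corollary 3.7.** The bound and its attainment follow from the two parts. The cost is convex and increasing, with $c'(p)=1+\nu/(1-p)^2$ and $c'(0)=1/q_*$. The optimality conditions are $\mu_i=\zeta c'(p_i)$ where $p_i>0$ and $\mu_i\le\zeta c'(0)$ where $p_i=0$. They give the stated formula.

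**Corollary 3.8.** Let $M$ be the operator of the fixed sites, with nonzero eigenvalues $p_i$ and eigenfunctions $\psi_i$. By (6) and $H_{jj}\ge1$, we have $\operatorname{tr}M\le q_*n$. By (7),

$$\sum_ic(p_i)=\operatorname{tr}M+\nu\operatorname{tr}S\le(1+q_*)n .$$

Apply part (ii) with $\lceil(1+q_*)n\rceil$ sites. Orthogonal sites of reliability $q_*$ give the score $q_*$ to $n$ orthonormal functions, and $c(q_*)=1+q_*$. Part (i) then gives the last statement. ∎

### A.7 Proof of Theorem 3.9 and Corollary 3.10

**Part (i).** Summing (3) over the $\psi_i$ gives the bound on the odds. The upper bound on $\sum_ip_i$ follows from $\sum_ip_i\le\operatorname{tr}P_{n+1}$ and (6).

For the lower bound, (11) gives $P_n\preceq nW_{n-1}$. Taking the trace over $\mathcal U^\perp$,

$$\operatorname{tr}P_n-\sum_ip_i\le n\,\mathbb E\frac{q-F}{1-B_{n-1}} .$$

With (6), this gives

$$\sum_ip_i\ge n\,\mathbb E\frac{F-B_{n-1}}{1-B_{n-1}}\ge n\,\mathbb E\frac{F-B_n}{1-B_n}=n\,\frac{\bar F-\bar B}{1-\bar B},$$

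because $(F-B)/(1-B)$ decreases in $B$.

**Part (ii).** Let $\delta=1-q_*$, $\eta=1/(n\delta)$ and $t=n/(1-\bar B)$. The last inequality in (5) reads $\sum_io_i\le(1+\eta)\bar Ft$. Give $\psi_i$ the variance

$$\lambda_i=\frac{o_i}{(1+\eta)t}\quad(i<d),\qquad\lambda_d=\bar F-\sum_{i<d}\lambda_i\ge\frac{o_d}{(1+\eta)t}.$$

Then $g_i(t)\ge p_i/(1+\eta)$ for all $i\le d$, and $g_i(t)\le p_i$ for $i<d$. Since $\sum_ip_i\le n+1\le n(1+\eta)$ and $g_d(t)<1$,

$$\Big|\sum_{i\le d}g_i(t)-\sum_ip_i\Big|\le\max(\eta n,1)=\frac1\delta. \tag{12}$$

Add $k$ orthonormal components outside $\mathcal U$, each with variance $(\bar q-\bar F)/k$. They contribute $kx/(k+x)$ to $N(t)$, where $x=(\bar q-\bar F)t$. As $k$ runs over the positive integers, this contribution starts in $[0,1)$, grows in steps of at most one and tends to $x$. The first two inequalities in (5) imply that

$$y=(\bar q-\bar B)t-\sum_ip_i$$

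lies in $[-1,x]$. We can therefore choose $k$ with $|kx/(k+x)-y|\le2$.

In the resulting sign population, every site has reliability $\bar q$ and forward score $\bar F$. Using $n=(1-\bar B)t$,

$$N(t)-n=\Big(\sum_{i\le d}g_i(t)-\sum_ip_i\Big)+\Big(\frac{kx}{k+x}-y\Big),$$

which is at most $3/\delta$ in absolute value by (12). Lemma A.3 gives the stated reverse scores. It also gives $\mathbb E(1-B)^{-1}=(1+O(1/n))/(1-\bar B)$, which is the claim about the between-animal score. If all $p_i$ are positive, then so are $\lambda_1,\dots,\lambda_d$, and the span of the signals contains $\mathcal U$.

**Corollary 3.10.** Let $\bar p$ be the mean of the $p_i$. By convexity, $d\,\bar p/(1-\bar p)\le\sum_io_i$, and (5) gives the stated bound. If $\bar F\ge\bar B$ and $d>n_*$, its denominator exceeds $n_*$. ∎
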